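# Logistic Regression Is an Asymptotically Optimal Agnostic Ranker

Claude

*Autonomous unpublished manuscript*

**Abstract.** Logistic regression is trained to classify but is routinely judged by its AUC. Existing consistency bounds for this practice compare with the Bayes ranker, either directly or through minimizability gaps. How does logistic regression compare with the best *linear* ranker when the model is wrong? We prove that for any log-concave marginal, in any dimension and with arbitrary labels, its misranking error is at most $\mathrm{opt}+O(\mathrm{opt}^2\log^2(1/\mathrm{opt}))$. Here $\mathrm{opt}$ is the best-in-class error, and the constant depends only on the class proportions. The approximation ratio therefore tends to one as $\mathrm{opt}\to0$. The bound is tight, and it follows from an enhanced $\mathcal H$-consistency bound with no minimizability gap. We also determine which convex surrogates have this property: within a broad family, they are exactly the classification losses with a canonical link. The AdaBoost and SVM losses lose a constant factor, and so does every pairwise ranking loss in the family. Finally, no efficient statistical query algorithm that returns a linear scorer achieves excess error $o(\mathrm{opt}^2)$.

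## 1 Introduction

Classifiers often rank about as well as algorithms designed for ranking. This has been observed for AdaBoost (Cortes and Mohri, 2003) and for logistic regression (Kotłowski et al., 2011), even when the logistic model is misspecified (Pepe et al., working paper). The observation calls for an explanation, since the logistic loss bears little resemblance to the AUC (Rudin and Wang, 2018).

Mao, Mohri and Zhong (2025) approached the question through *enhanced $\mathcal H$-consistency bounds*, in which the surrogate estimation error is multiplied by a factor that may depend on the hypothesis. They bounded the pairwise exponential and logistic losses in terms of their classification counterparts. These bounds contain minimizability gaps. For linear scorers, the gap of the classification loss is its entire approximation error, which can far exceed the misranking error of the best linear scorer. Does minimizing a classification loss produce a ranker that is nearly the best in its own class?

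For logistic regression we show that it does, with an approximation ratio tending to one. We make no assumption on the labels. For every log-concave marginal and every affine $h$, the misranking error $\mathcal R$ and the logistic error $\mathcal E$ satisfy
$$
\mathcal R(h)-\mathrm{opt}\le C\,\mathcal E(h)\big(\mathcal E(h)-\mathcal E^*(\mathcal H)\big)+C\,\mathrm{opt}^2\log^2\frac e{\mathrm{opt}} .
$$
In classification, by contrast, convex surrogates do not even achieve a constant ratio under a Gaussian marginal (Diakonikolas et al., 2020b).

Section 3 gives our main tool: an accurate halfspace whose mistakes are nearly uncorrelated with affine functions is a nearly optimal ranker. Section 4 applies it to every loss with a canonical link and shows that the resulting bound is tight.

Section 5 contains two converses. First, every other admissible classification loss loses a constant factor, as does every admissible pairwise loss (Section 5.1). In this regime, logistic regression thus has a strictly better worst-case guarantee than RankBoost, RankSVM and pairwise logistic regression. Second, the exponent two cannot be improved by an efficient statistical query algorithm with output in $\mathcal H$ (Section 5.2).

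Related work is discussed in Appendix A, and a generalization bound with rate $d\log m/m$ is given in Appendix G.

## 2 Preliminaries

Let $(X,Y)$ take values in $\mathbb R^d\times\{-1,+1\}$, with $d\ge2$. Write $B=1_{Y=+1}$ and $\tilde X=(1,X)$. We assume that $p=\mathbb E B$ lies in $[\kappa,1-\kappa]$ for a fixed $\kappa>0$. The hypothesis set $\mathcal H$ consists of all affine functions, which we identify with their coefficient vectors in $\mathbb R^{d+1}$. Primes on random variables denote independent copies.

**Bipartite ranking.** The misranking error is
$$
\mathcal R(h)=\mathbb E\Big[B(1-B')\big(1_{h(X)<h(X')}+\tfrac12 1_{h(X)=h(X')}\big)\Big]=p(1-p)\,(1-\mathrm{AUC}(h)),
$$
and $\mathrm{opt}=\inf_{h\in\mathcal H}\mathcal R(h)$. For a unit vector $u$, let $\mathcal R(u)$ be the error of $x\mapsto u\cdot x$. A constant scorer has error $(\mathcal R(u)+\mathcal R(-u))/2$, so $\mathrm{opt}=\inf_u\mathcal R(u)$.

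**Surrogate losses.** A function $\Phi:\mathbb R\to\mathbb R_+$ is *admissible* if it is convex and non-increasing, $\Phi(0)>0$, and $\int_0^\infty t\,\Phi(t)\,dt<\infty$. We consider two families:

- *classification losses* $\Phi_y(yh(x))$, with $\Phi_+$ and $\Phi_-$ admissible;
- *pairwise losses* $\Phi\big(\tfrac12(y-y')(h(x)-h(x'))\big)1_{y\ne y'}$, with $\Phi$ admissible.

We write $\mathcal E(h)$ for the expected loss and $\mathcal E^*(\mathcal H)$ for its infimum over $\mathcal H$. A classification loss is *canonical* if
$$\psi(t)=\Phi_-(-t)-\Phi_+(t)$$
is affine. The logistic and modified Huber losses are canonical. The exponential, hinge and squared hinge losses are not. Neither is the logistic loss with unequal class weights.

**Regular marginals.** For orthonormal vectors $u,v$, let $f$ be the density of the projection of $X$ on their span. Put $u_\theta=u\cos\theta+v\sin\theta$, $v_\theta=v\cos\theta-u\sin\theta$, and
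$$g_j(\theta,s)=\int z^jf(su_\theta+zv_\theta)\,dz,\qquad j=0,1.$$
Call $(u,t)$ *central* if $\mathbb P(u\cdot X\le t)\in[\kappa/2,1-\kappa/2]$.

**Definition 1.** The marginal is *regular*, with parameters $K\ge1$ and $k>2$, if for all orthonormal $u,v$ the density $f$ exists and the following hold.

- **(R1)** $\mathbb E|u\cdot X|^k\le K$.
- **(R2)** The integral of $(1+|x|^2)f(x)$ along any line is at most $K$.
- **(R3)** If $(u,t)$ is central, then $|g_j(\theta,s)-g_j(0,t)|\le K(|\theta|+|s-t|)$ for all $\theta,s$ and $j=0,1$.
- **(R4)** If $(u,t)$ is central, then $f\ge1/K$ on a disc of radius $1/K$ centered on the line $u\cdot x=t$.

Throughout, $c$ and $C$ are positive constants that may change from line to line. In the upper bounds they depend only on $K,k,\kappa$ and the loss. By (R1), central pairs have $|t|\le C$. By (R2), $|g_j|\le K$.

The tails of $X$ enter through
$$\tau(\epsilon)=\sup\big\{\mathbb E[\phi\,(1+|u\cdot X|)]:\ |u|=1,\ 0\le\phi\le1,\ \mathbb E\phi\le\epsilon\big\},$$
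where $\phi$ is a random variable. This function is non-decreasing, and splitting $\phi$ proportionally shows that it is subadditive. Hölder's inequality gives $\tau(\epsilon)\le C\epsilon^{1-1/k}$. Hence $\tau$ is continuous and $\tau(\epsilon)^2=o(\epsilon)$.

**Lemma 2.**
(a) Every isotropic log-concave marginal is regular, with parameters depending only on $\kappa$. It satisfies $\tau(\epsilon)\le C\epsilon\log(e/\epsilon)$ for $\epsilon\le1$.
(b) Let $X_0$ be any random vector satisfying (R1), and let $G$ be an independent standard Gaussian vector. For $\varsigma>0$, the law of $X_0+\varsigma G$ is regular, with parameters depending only on those in (R1), $\varsigma$ and $\kappa$.

The proof is in Appendix B. Part (a) needs no smoothness and covers uniform distributions on convex bodies.

## 3 A tool for bounds without minimizability gaps

For $h\in\mathcal H$, define
$$e_h=B-1_{h(X)>0},\qquad \mathrm{err}(h)=\mathbb E|e_h|,\qquad \chi(h)=\big\|\mathbb E[e_h\tilde X]\big\|.$$
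Thus $\chi(h)$ is the distance between the Chow parameters of the labels and those of the halfspace. A misranked or tied pair contains a misclassified point, so $\mathcal R(h)\le\mathrm{err}(h)$.

We start from the classical rank-sum form of the AUC.

**Lemma 3.** Suppose that $u\cdot X$ has a continuous distribution function $F_u$, and let $U=F_u(u\cdot X)$. Then
$$\mathcal R(u)=\mathbb E[B(1-U)]-p^2/2.\tag{1}$$
Moreover, for $h(x)=u\cdot x-t$,
$$\mathbb E\big[|e_h|\,|U-F_u(t)|\big]=\mathcal R(u)+(\mathbb Ee_h)^2/2.\tag{2}$$

**Theorem 4.** For regular marginals there are constants $c_0,C>0$ such that every $h\in\mathcal H$ with $\mathrm{err}(h)\le c_0$ satisfies
$$\mathcal R(h)-\mathrm{opt}\le C\big(\chi(h)^2+\tau(\mathrm{opt})^2\big).$$

Both proofs are in Appendix C. The idea is as follows. Rotating $h$ by an angle $\theta$ costs at least $c\theta^2$ on the labels that $h$ predicts, so any gain must come from its mistakes. Near the decision boundary, the change in the rank $U$ is, to first order, an affine function of $x$. Its correlation with the mistakes is therefore controlled by $\chi(h)$. What remains is weighted by the distance to the boundary, and by (2) this is controlled by the *ranking* error. The distinction matters because the classification error can be of order $\sqrt{\mathrm{opt}}$.

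## 4 Enhanced $\mathcal H$-consistency bounds for canonical losses

When the loss is not differentiable in the score, gradients are computed with its right derivative.

**Theorem 5 (Main theorem).** Assume that the marginal is regular and the loss is canonical. Then every $h\in\mathcal H$ satisfies
$$\mathcal R(h)-\mathrm{opt}\le C\,\|\nabla\mathcal E(h)\|^2+C\,\tau(\mathrm{opt})^2,\tag{3}$$
$$\mathcal R(h)-\mathrm{opt}\le C\,\mathcal E(h)\big(\mathcal E(h)-\mathcal E^*(\mathcal H)\big)+C\,\tau(\mathrm{opt})^2.\tag{4}$$

See Appendix D for the proof. An invertible affine map of the inputs preserves $\mathcal H$ and all the errors, so Lemma 2 gives the following without assuming isotropy.

**Corollary 6.** Let $X$ have a log-concave density on $\mathbb R^d$, and let the labels be arbitrary with $p\in[\kappa,1-\kappa]$. Any minimizer $\hat h$ of the logistic error over $\mathcal H$ satisfies
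$$\mathcal R(\hat h)\le\mathrm{opt}+C\,\mathrm{opt}^2\log^2(e/\mathrm{opt}),$$
where $C$ depends only on $\kappa$. For the marginals of Lemma 2(b), $\mathcal R(\hat h)\le\mathrm{opt}+C\,\mathrm{opt}^{2-2/k}$, with $C$ depending on the parameters listed there.

No regularization, localization or knowledge of $\mathrm{opt}$ is needed. The first bound is tight, including its logarithmic factor.

**Lemma 7.** There is a log-concave marginal on $\mathbb R^2$, with labelings for which $p=1/2$ and $\mathrm{opt}>0$ is arbitrarily small, such that the logistic minimizer satisfies $\mathcal R(\hat h)-\mathrm{opt}\ge c\,\mathrm{opt}^2\log^2(e/\mathrm{opt})$.

## 5 Negative results

### 5.1 Other classification losses and pairwise losses

**Theorem 8.** Fix $p\in(0,1)$ and either a non-canonical classification loss or any pairwise loss. There is $\gamma>0$ with the following property. There are distributions with $X$ uniform on a rectangle in $\mathbb R^2$, $\mathbb EB=p$ and arbitrarily small $\mathrm{opt}>0$, on which $\mathcal E$ attains its minimum over $\mathcal H$ and every minimizer satisfies
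$$\mathcal R(\hat h)\ge(1+\gamma)\,\mathrm{opt}.$$

The proof, in Appendix E, perturbs a linear decision boundary by a small random displacement. In the limit, ranking becomes least squares regression of that displacement. A classification loss instead performs M-estimation with score function $\psi$, which agrees with least squares only when $\psi$ is affine. For a pairwise loss, the score function always grows faster than linearly.

Fix $p$. Call a loss *asymptotically optimal* if, for each $\gamma>0$, there is $\epsilon>0$ such that its minimizers satisfy $\mathcal R\le(1+\gamma)\mathrm{opt}$ whenever the marginal is log-concave and $\mathrm{opt}\le\epsilon$. Theorems 5 and 8 give a characterization.

**Corollary 9.** Among the losses of Section 2, the asymptotically optimal ones are exactly the canonical classification losses.

### 5.2 Statistical query algorithms

A statistical query of tolerance $\epsilon$ returns $\mathbb E\,q(X,Y)$ to within $\epsilon$, for a chosen function $q$ with values in $[-1,1]$.

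**Theorem 10.** For every $A>0$ there are $\gamma,\delta_0>0$ such that the following holds for each $\delta\in(0,\delta_0]$ and all sufficiently large $d$. Let $X\sim\mathrm{Unif}[-1,1]\otimes N(0,I_{d-1})$. Suppose that an algorithm uses statistical queries of tolerance $d^{-A}$, and that for every labeling with $p=1/2$ and $\mathrm{opt}\in[\delta/4,\delta/2]$ it returns, with probability at least $2/3$, some $h\in\mathcal H$ with
$$\mathcal R(h)\le\mathrm{opt}+\gamma\,\mathrm{opt}^2 .$$
Then it makes $\exp(\Omega(\sqrt d))$ queries.

The proof is in Appendix F. Bound (3) requires only a point with a small gradient, which gradient descent on the logistic error finds using approximate gradients. Logistic regression is therefore optimal, up to logarithmic factors in the excess error, among efficient statistical query algorithms with output in $\mathcal H$.

## 6 Discussion

**Comparison with minimizability gaps.** The first term of (4) has the product form that Gao and Zhou (2015) and Mao et al. (2025) obtained between the two exponential losses. Here the left side is the true misranking estimation error, and the additive term is $\tilde O(\mathrm{opt}^2)$ for log-concave marginals. For deterministic labels, the minimizability gap of the logistic loss equals $\mathcal E^*(\mathcal H)$, which is at least $c\sqrt{\mathrm{opt}}$ (Appendix D). A bound with that gap as an additive term cannot certify even a constant approximation ratio.

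**Choice of loss.** Two common ways to adapt logistic regression to the AUC are to balance the classes and to train on pairs. By Theorem 8, each destroys asymptotic optimality, the first whenever $p\ne1/2$. This is a worst-case statement, and these variants may still do better on particular distributions.

**Limitations.** The bounds are informative when $\mathrm{opt}$ is small, and we have not tracked their dependence on $\kappa$. Theorem 10 does not apply to algorithms that return nonlinear scorers. It also leaves open whether another efficient algorithm can remove the logarithms in Corollary 6.

## 7 Conclusion

Under log-concave and smoothed marginals, logistic regression matches the best linear ranker to first order, whatever the labels. The property comes from the canonical link, and no other admissible classification or pairwise loss has it. For log-concave marginals, the remaining error matches a statistical query lower bound up to logarithms.

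## Appendix A. Related work

Regret bounds relative to the Bayes ranker were given by Clémençon et al. (2008), Kotłowski et al. (2011), Agarwal (2014), Gao and Zhou (2015), and Menon and Williamson (2016). Awasthi et al. (2022) introduced $\mathcal H$-consistency bounds. The equivalence of AdaBoost and RankBoost (Rudin and Schapire, 2009) holds within a restricted class, but it compares two surrogates and does not control the distance to the best AUC in the class. We know of no earlier result giving a convex surrogate an approximation ratio tending to one for ranking with arbitrary labels.

For classification under log-concave marginals, constant ratios are achieved by localization or non-convex optimization (Awasthi et al., 2017; Diakonikolas et al., 2020b), and Zheng (2026) treats affine halfspaces. Daniely (2015) gives an improper approximation scheme on the sphere. Used through $\mathcal R\le\mathrm{err}$, these results guarantee only a misranking error of order $\sqrt{\mathrm{opt}}$.

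The closest analysis is that of Ji et al. (2022). Under a Lipschitz assumption on the density, they bound the classification error of logistic regression within polylogarithmic factors of the optimum. From their work we take the use of the linear odd part of the loss, quadratic growth in the angle, and an error term of order $\|w\|^{-2}$ in the weight vector $w$. The new step is the cancellation in Theorem 4, which yields the leading constant one.

Canonical losses are the matching losses of Auer et al. (1995), called linear-odd in the symmetric case (Patrini et al., 2016). Step 1 of Appendix D is a standard Chow-distance argument (Chow, 1961; Diakonikolas et al., 2020a). Theorem 10 combines a new instance with the hidden-direction and duality methods of Diakonikolas et al. (2017, 2021).

## Appendix B. Proof of Lemma 2

**(a)** Projections of $X$ are isotropic and log-concave. We use the standard fact that such a density in the plane satisfies $f(x)\le Me^{-|x|/M}$ for a universal $M$ (Lovász and Vempala, 2007; Klivans et al., 2009). This gives (R1) with $k=3$, and (R2). The bound on $\tau$ follows from $\mathbb E[\phi|u\cdot X|]\le\epsilon L+\mathbb E(|u\cdot X|-L)_+$ with $L=C\log(e/\epsilon)$.

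Call a line *good* if each side has mass at least $\kappa/4$. Choose $\lambda>0$ with $\int\min(\lambda,Me^{-|x|/M})\,dx\le\kappa/8$. The convex set $\{f\ge\lambda\}$ lies in a disc of radius $C$ about the origin, and it has area at least $\kappa/(8M)$ on each side of a good line. Each of these two convex pieces therefore contains a disc of radius $\rho=c$. Their convex hull contains a disc of radius $\rho$ whose center $x_0$ is on the line. This proves (R4).

For (R3), suppose first that $f$ is smooth and positive. For any $x$, and any $y$ in this disc, concavity gives
$$\nabla\log f(x)\cdot(y-x)\ge\log f(y)-\log f(x)\ge-\log(M/\lambda).$$
Minimizing the left side over $y$ yields
$$\rho|\nabla f(x)|\le Cf(x)-\nabla f(x)\cdot(x-x_0).$$
Parametrize the line by the signed distance $z$ from $x_0$. The last term is then $-z\,\partial_zf$. Multiply by $1+z^2$ and integrate by parts, the boundary terms vanishing by the exponential bound. Since $|x_0|\le C$, the integral of $(1+|x|^2)|\nabla f(x)|$ along any good line is at most $C$.

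Now suppose that both sides of the line $u\cdot x=t$ have mass at least $\kappa/3$, and let $\Delta=|\theta|+|s-t|\le c$. By the exponential bound, all lines with parameters on the segment from $(0,t)$ to $(\theta,s)$ are good. Along this segment, the point with coordinate $z$ moves at speed at most $C(1+|z|)\Delta$. Integrating the gradient bound gives $|g_j(\theta,s)-g_j(0,t)|\le C\Delta$. For $\Delta>c$, the same inequality follows from (R2).

For general $f$, apply this to $\sqrt{1-\epsilon^2}X+\epsilon G$ and let $\epsilon\to0$. The densities converge to $f$ off the boundary of its support. A good line meets that boundary in at most two points, so dominated convergence gives (R3).

**(b)** Property (R1) is clear. With $\varphi_\varsigma$ the density of $N(0,\varsigma^2)$,
$$g_j(\theta,s)=\mathbb E\big[(v_\theta\cdot X_0)^j\varphi_\varsigma(s-u_\theta\cdot X_0)\big].$$
These functions have bounded partial derivatives, because projections of $X_0$ have bounded second moments. This gives (R3). The integral in (R2) equals
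$$\mathbb E\big[(1+s^2+\varsigma^2+(v_\theta\cdot X_0)^2)\,\varphi_\varsigma(s-u_\theta\cdot X_0)\big],$$
which is bounded since $s^2\le2(s-u_\theta\cdot X_0)^2+2(u_\theta\cdot X_0)^2$. Finally, the planar projection of $X_0$ has norm at most $C$ with probability at least $1/2$. So $f$ is bounded below on bounded sets, which gives (R4). ∎

## Appendix C. Proofs of Lemma 3 and Theorem 4

**Proof of Lemma 3.** By symmetry, $\mathbb E[BB'1_{u\cdot X<u\cdot X'}]=p^2/2$. Subtracting this from $\mathbb E[B1_{u\cdot X<u\cdot X'}]=\mathbb E[B(1-U)]$ gives (1).

Let $q=F_u(t)$. Then $|e_h||U-q|=e_h(q-U)=B(q-U)+(U-q)_+$. Since $U$ is uniform, (1) shows that the expectation is $\mathcal R(u)+p^2/2-p(1-q)+(1-q)^2/2$. This is (2), because $\mathbb Ee_h=p-(1-q)$. ∎

If $(u,t)$ is central, (R4) bounds the density of $u\cdot X$ from below on $[t-\frac1{2K},t+\frac1{2K}]$. Hence
$$\min(1,|s-t|)\le C\,|F_u(s)-F_u(t)|\qquad\text{for all }s.\tag{5}$$

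**Proof of Theorem 4.** Take $c_0\le\kappa/2$. After rescaling, $h(x)=u\cdot x-t$ with $(u,t)$ central. Write $e=e_h$, $\chi=\chi(h)$ and $S=\{h>0\}$.

Any unit vector has the form $u_\theta$ for some $v\perp u$ and $\theta\in[0,\pi]$. We work in the plane spanned by $u$ and $v$. Let $U_\alpha(x)=F_{u_\alpha}(u_\alpha\cdot x)$. By (1),
$$\mathcal R(u_\theta)-\mathcal R(h)=\mathbb E[1_S(U_0-U_\theta)]-\mathbb E[e\,(U_\theta-U_0)].\tag{6}$$

*Step 1: the first term is at least $c\theta^2$.* By (1) applied to the labels $1_S$, this term is the misranking error of $u_\theta$ on those labels. Let $x_0$ be the center of the disc in (R4), let $\rho=1/K$, and set
$$A=\{x_0+su+zv:\ 0<s<\rho\theta/8,\ -\rho/2<z<-\rho/4\}.$$
On $A$ we have $u_\theta\cdot(x-x_0)=s\cos\theta+z\sin\theta<0$. For $\theta\le\pi/2$ this follows from $\sin\theta\ge2\theta/\pi$, and for larger $\theta$ it is immediate.

The set $A$ lies in $S$, and its reflection $2x_0-A$ lies outside $S$. Both lie in the disc, so each has mass at least $\rho^3\theta/32$. Every pair drawn from these two sets is misranked, which proves the claim.

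*Step 2: linearizing the ranks.* Put $s_\alpha=u_\alpha\cdot x$ and $z_\alpha=v_\alpha\cdot x$. In polar coordinates about $x$,
$$U_\alpha(x)=\int_{\alpha+\pi/2}^{\alpha+3\pi/2}\int_0^\infty f(x+ru_\beta)\,r\,dr\,d\beta .$$
So $U_\alpha(x)$ is absolutely continuous in $\alpha$, with derivative $-\int_{\mathbb R}rf(x+rv_\alpha)\,dr$. That is,
$$U_\theta(x)-U_0(x)=\int_0^\theta\big[z_\alpha\,g_0(\alpha,s_\alpha)-g_1(\alpha,s_\alpha)\big]\,d\alpha .$$
Let $N=1+|x|$. For $0\le\alpha\le\theta$, both $|s_\alpha-s_0|$ and $|z_\alpha-z_0|$ are at most $\theta N$. By (R3), the bound $|g_j|\le K$ and (5),
$$|g_j(\alpha,s_\alpha)-g_j(0,t)|\le C\big(|U_0-F_u(t)|+\theta N\big).$$
The affine function $a(x)=g_0(0,t)\,v\cdot x-g_1(0,t)$ has norm at most $C$, and we obtain
$$|U_\theta-U_0-\theta a|\le C\theta N\,|U_0-F_u(t)|+C\theta^2N^2.\tag{7}$$

*Step 3: the second term of (6).* We have three bounds:
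$$|\mathbb E[ea]|\le C\chi,\qquad \mathbb E\big[|e|\,|U_0-F_u(t)|\,N\big]\le2\tau\big(\mathcal R(h)+\chi^2/2\big),\qquad \mathbb E[|e|N^2]\le Cc_0^{1-2/k}.$$
The first follows from the definition of $\chi$. The second follows from (2), the inequality $|\mathbb Ee|\le\chi$ and the definition of $\tau$. The third is Hölder's inequality.

For small $c_0$, the contribution of the last term of (7) is absorbed by Step 1. Thus
$$\mathcal R(u_\theta)-\mathcal R(h)\ge c\theta^2-C\theta\big(\chi+\tau(\mathcal R(h)+\chi^2/2)\big)\ge-C\big(\chi+\tau(\mathcal R(h)+\chi^2/2)\big)^2 .$$

*Step 4: replacing $\mathcal R(h)$ by $\mathrm{opt}$.* Let $D=\mathcal R(h)-\mathrm{opt}+\chi^2/2$. Taking the infimum over $u_\theta$ and using the subadditivity of $\tau$ gives
$$D\le C\chi^2+C\tau(\mathrm{opt})^2+CD^{2-2/k}.$$
We have $\mathcal R(h)\le c_0$, and $\chi^2\le Cc_0$ by Cauchy–Schwarz. So $D\le Cc_0$. Since $2-2/k>1$, the last term is at most $D/2$ when $c_0$ is small enough. ∎

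## Appendix D. Proofs of Theorem 5 and Lemma 7

**Proof of Theorem 5.** An admissible function is strictly decreasing on $(-\infty,0]$, so $\psi$ is strictly increasing. After rescaling the loss and shifting all scores by a constant, we may assume $\psi(t)=t$. With $\Psi(t)=\Phi_-(-t)$, the loss is $\Psi(h)-Bh$.

The right derivative $\sigma$ of $\Psi$ increases from $0$ to $1$. It is therefore the distribution function of a random variable $\xi$, and
$$\Psi(t)=\mathbb E(t-\xi)_+,\qquad\Phi_+(t)=\mathbb E(\xi-t)_+,\qquad\nabla:=\nabla\mathcal E(h)=\mathbb E[(\sigma(h)-B)\tilde X].$$
Since $\psi(t)=t$, we have $\mathbb E\xi=0$. Also $\mathbb E\xi^2=2\int_0^\infty(\Phi_++\Phi_-)<\infty$. The variable $\xi$ is not constant, because both labels have positive loss at some score.

Choose $c_1>0$ so that $\mathbb P(\xi>c_1)$ and $\mathbb P(\xi<-c_1)$ are positive, and put $\omega=\mathbb P(Yh(X)\le c_1)$. On this event both the loss and $|\sigma(h)-B|$ are bounded below. Hence
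$$\mathrm{err}(h)\le\omega\le C\min\big\{\mathcal E(h),\ \mathbb E|\sigma(h)-B|\big\}.\tag{8}$$
If $\omega\le\kappa/2$, then $h=r(u\cdot x-t)$ with $r>0$ and $(u,t)$ central. By (5), $\omega\ge\mathbb P(|h|\le c_1)\ge c\min(1,1/r)$. Therefore
$$1/r\le C\omega\qquad\text{whenever }\omega\text{ is below a small constant}.\tag{9}$$

*Step 1: a small gradient forces a small $\omega$.* Take any unit vector $u^\circ$, and let $t^\circ$ be a $(1-p)$-quantile of $u^\circ\cdot X$. Put $h^\circ=u^\circ\cdot x-t^\circ$ and $e^\circ=e_{h^\circ}$. Then $\mathbb Ee^\circ=0$ and $\|h^\circ\|\le C$. Also $|h^\circ(x)|\le C(1+|u^\circ\cdot x|)\min(1,|h^\circ(x)|)$. By (5) and (2),
$$\mathbb E|e^\circ h^\circ|\le C\tau(\mathcal R(u^\circ)).\tag{10}$$
Both $e^\circ h^\circ$ and $(\sigma(h)-1_{h^\circ>0})h^\circ$ are non-positive. Hence
$$\langle\nabla,h^\circ\rangle=\mathbb E|e^\circ h^\circ|-\mathbb E\big|(\sigma(h)-1_{h^\circ>0})h^\circ\big|.$$
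By the triangle inequality, $\phi=|\sigma(h)-B|$ satisfies $\mathbb E[\phi|h^\circ|]\le C\|\nabla\|+2\,\mathbb E|e^\circ h^\circ|$.

The density of $h^\circ(X)$ is at most $K$, so $\mathbb E\phi\le2K\lambda+\mathbb E[\phi|h^\circ|]/\lambda$ for all $\lambda>0$. Optimize $\lambda$, apply (8) and (10), and take the infimum over $u^\circ$. This gives
$$\omega^2\le C\big(\|\nabla\|+\tau(\mathrm{opt})\big).\tag{11}$$

*Step 2: proof of (3).* We may assume that $\|\nabla\|+\tau(\mathrm{opt})$ is below a small constant, since (3) is otherwise trivial. Then (9) and Theorem 4 apply.

An affine function of norm one can be written $a(x)=a_0+a_1u\cdot x+a_2v\cdot x$ with $v\perp u$. Let $\mu(s)=(a_0+a_1s)g_0(0,s)+a_2g_1(0,s)$. By (R2), (R3) and $|t|\le C$, we have $|\mu(s)-\mu(t)|\le C|s-t|$. Since $\mathbb E\xi=0$,
$$\big|\mathbb E[(1_{h>0}-\sigma(h))\,a]\big|=\Big|\mathbb E\int_t^{t+\xi/r}\mu(s)\,ds\Big|=\Big|\mathbb E\int_t^{t+\xi/r}(\mu(s)-\mu(t))\,ds\Big|\le\frac{C}{r^2}.$$
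By (9) and (11), it follows that $\chi(h)\le\|\nabla\|+C/r^2\le C(\|\nabla\|+\tau(\mathrm{opt}))$. Theorem 4 now gives (3).

*Step 3: proof of (4).* Let $\Delta=\mathcal E(h)-\mathcal E^*(\mathcal H)$. Suppose first that $\mathcal E(h)\le c_2$, for a small constant $c_2$. By (8) and (9), $1/r\le C\mathcal E(h)$.

Let $\|a\|=1$ and $|\lambda|\le r/2$. The weight vector of $h+\lambda a$ has norm at least $r/2$. If $\Psi$ has a bounded continuous second derivative, then (R2) gives
$$\frac{d^2}{d\lambda^2}\mathcal E(h+\lambda a)=\mathbb E[\Psi''(h+\lambda a)\,a^2]\le\frac{2K}r\int\Psi''=\frac{2K}r .$$
Thus $\mathcal E(h+\lambda a)\le\mathcal E(h)+\lambda\langle\nabla,a\rangle+K\lambda^2/r$. This inequality extends to general $\Psi$ by Gaussian mollification, because $h(X)$ has a density.

If $\nabla\ne0$, take $a=-\nabla/\|\nabla\|$ and $\lambda=cr\|\nabla\|$, which is allowed since $\|\nabla\|\le C$. We get $\Delta\ge cr\|\nabla\|^2$. So $\|\nabla\|^2\le C\mathcal E(h)\Delta$, and (4) follows from (3).

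Suppose now that $\mathcal E(h)>c_2$. The function $\Psi(t)-t_+$ is non-negative and has integral $\mathbb E\xi^2/2$. Hence, for every $\lambda>0$,
$$\mathcal E(\lambda h^\circ)\le\lambda\,\mathbb E|e^\circ h^\circ|+C/\lambda .$$
By (10), $\mathcal E^*(\mathcal H)\le C\tau(\mathrm{opt})^{1/2}$. So either $\tau(\mathrm{opt})\ge c$ or $\Delta\ge c_2/2$. In both cases (4) holds for large enough $C$. ∎

We also record the lower bound used in Section 6. If $\mathcal E(h)\le c_2$, then $\mathcal E(h)\ge c/r$. Since $F_u$ is $K$-Lipschitz, (2) gives $\mathcal E(h)\ge\mathbb E|e_hh|\ge r\mathcal R(h)/K$. Multiplying gives $\mathcal E(h)^2\ge c\,\mathcal R(h)$, which is also trivially true when $\mathcal E(h)>c_2$. Hence $\mathcal E^*(\mathcal H)\ge c\sqrt{\mathrm{opt}}$.

**Proof of Lemma 7.** Let $X=(s,z)$, where $s$ is standard Gaussian with density $\varphi$ and $z$ is independent with density $e^{-|z|}/2$. Let $\nu(s)=1$ if $|s|$ is below its median, and $\nu(s)=-1$ otherwise. With $L=\log(1/\epsilon)$, set
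$$\mathbb E[B\mid X]=\begin{cases}1_{s>0}&\text{if }|z|\le L,\\ \frac12+\frac14\nu(s)\operatorname{sign}(z)&\text{if }|z|>L.\end{cases}$$
Then $p=1/2$ and $0<\mathrm{opt}\le\epsilon$.

The logistic error is strictly convex and coercive here, so it has a unique minimizer. Since $\mathbb E[Bz]=0$, the error is unchanged when the coefficient of $z$ is negated. That coefficient therefore vanishes in $\hat h$. The coefficient of $s$ is positive, because $\mathbb E[\sigma(\hat h)s]=\mathbb E[Bs]>0$.

Let $R(\alpha)=\mathcal R(s+\alpha z)$, so that $\mathcal R(\hat h)=R(0)$. The rank of $(s,z)$ under this scorer is $\mathbb E_{z'}\int_{-\infty}^{s+\alpha(z-z')}\varphi$. By (1), $|R''|\le C$ and
$$-R'(0)=\mathbb E[B\varphi(s)z]=\tfrac14\,\mathbb E[\nu(s)\varphi(s)]\ \epsilon\log(e/\epsilon),$$
where $\mathbb E[\nu\varphi]>0$. Hence
$$R(0)-\mathrm{opt}\ge cR'(0)^2\ge c\,\epsilon^2\log^2(e/\epsilon)\ge c\,\mathrm{opt}^2\log^2(e/\mathrm{opt}).\qquad∎$$

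## Appendix E. Proof of Theorem 8

Let $(s,z)$ be uniform on $[p-1,p]\times[-1,1]$. Let $T_0$ be a uniform random sign. Let $W$ be a centered variable with at most two values, and let $\beta\in[0,1]$. Both will be chosen below.

Independently of $s$, draw $T$ from the law of $T_0$ if $z<0$. If $z\ge0$, draw it from the law of $W$ with probability $\beta$, and from that of $T_0$ otherwise. Then $\mathbb E[T\mid z]=0$ and $\mathbb ET^2\ge1/2$. For any function $\Gamma$,
$$\mathbb E[z\,\Gamma(T)]=\tfrac\beta4\big(\mathbb E\Gamma(W)-\mathbb E\Gamma(T_0)\big).\tag{12}$$
Set $B=1_{s>\delta T}$. For small $\delta$ we have $\mathbb EB=p$. Also $\mathrm{opt}>0$, because the labels are random on a set of positive measure.

*Step 1: the misranking error.* Write $h=rs/\delta+az+b$. For $r>0$, put $\alpha=a/r$ and $V=T+\alpha z$. A point is positive exactly when $s+\delta\alpha z>\delta V$. For $\alpha$ in a bounded set and small $\delta$, integration over $s$ and $s'$ gives
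$$\mathcal R(h)=\tfrac{\delta^2}2\,\mathbb E(V'-V)_+^2=\tfrac{\delta^2}2\big(\mathbb ET^2+\alpha^2/3\big).\tag{13}$$
In particular, $\mathrm{opt}\le\delta^2\,\mathbb ET^2/2$.

*Step 2: the limiting objective.* Substitute $s=\delta y$ and let $\delta\downarrow0$, with $r>0$ fixed. For a classification loss, monotone convergence gives
$$\mathcal E(h)/\delta\ \to\ J=r^{-1}\,\mathbb EH(rT+az+b),\qquad H(y)=\int_y^\infty\Phi_++\int_{-y}^\infty\Phi_- .$$
Here $H'=\psi$, so $H$ is strictly convex. Admissible functions grow at least linearly at $-\infty$, so $H(y)\ge c(1+y^2)$.

For a pairwise loss, $b$ plays no role and we drop it. In this case
$$\mathcal E(h)/\delta^2\ \to\ J=r^{-2}\,\mathbb E\bar H\big(r(T-T')+a(z-z')\big),\qquad\bar H(y)=\int_0^\infty t\,[\Phi(t+y)+\Phi(t-y)]\,dt .$$
Here $\bar H$ is even, $\bar H(y)\ge c(1+|y|^3)$, and $\bar H''(y)=\Phi(y)+\Phi(-y)\to\infty$ as $|y|\to\infty$.

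In both cases $J$ is differentiable on $\{r>0\}$, and it is convex as a limit of convex functions. By the lower bounds on $H$ and $\bar H$, its sublevel sets are compact subsets of $\{r>0\}$, uniformly in $\beta$.

*Step 3: for $\beta=0$, $J$ has a unique minimizer on $\{a=0\}$.* In the classification case, use the variables $\varrho=1/r$ and $\bar b=b/r$. Then $J=\frac12\sum_\pm\varrho H((\bar b\pm1)/\varrho)$. Each term is the perspective of a strictly convex function. It is thus convex, and it is affine on a segment only if $(\bar b\pm1)/\varrho$ is constant there. This cannot hold for both signs on a nontrivial segment.

In the pairwise case, $J=\frac12r^{-2}\bar H(0)+\frac12r^{-2}\bar H(2r)$. The first term is strictly convex. The second equals $\frac12\int_0^\infty t\,[\Phi(r(t+2))+\Phi(r(t-2))]\,dt$, which is convex in $r$.

Denote the unique minimizer by $(r_0,b_0)$, or by $r_0$ in the pairwise case.

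*Step 4: choice of $W$ and $\beta$.* At $a=0$ we have $\partial_aJ=\mathbb E[z\,\Gamma(T)]$, where
$$\Gamma(y)=r^{-1}\psi(ry+b)\qquad\text{or}\qquad\Gamma(y)=2r^{-2}\,\mathbb E\bar H'(r(y-T')),$$
respectively. Let $\Gamma_0$ be this function for $\beta=0$ at the minimizer of Step 3. It is not affine: in the first case by assumption, and in the second because $\bar H''\to\infty$.

Suppose that $\mathbb E\Gamma_0(W)$ took the same value for all centered $W$ with at most two values. Then for all $y_1<0<y_2$, the points of the graph of $\Gamma_0$ above $y_1,0,y_2$ would be collinear, and $\Gamma_0$ would be affine. So we can choose $W$ with $\mathbb E\Gamma_0(W)\ne\mathbb E\Gamma_0(T_0)$.

As $\beta\to0$, the minimizers of $J$ on $\{a=0\}$ converge to that of Step 3, by compactness and uniqueness. By (12), for some small $\beta>0$ we have $\partial_aJ\ne0$ at all of them. Fix this $\beta$. Then no minimizer of $J$ has $a=0$.

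*Step 5: returning to $\delta>0$.* The minimizers of $J$ form a compact convex set. It has a compact convex neighborhood $\mathcal N\subset\{r>0\}$ on which $|a|/r\ge\alpha_0>0$. Convex functions that converge pointwise on an open set converge uniformly on its compact subsets. So for small $\delta$, the value of $\mathcal E$ at a fixed minimizer of $J$ is smaller than all its values on $\partial\mathcal N$. By convexity, $\mathcal E$ attains its minimum and all its minimizers lie in $\mathcal N$. By (13), the theorem holds with $\gamma=\alpha_0^2/(3\,\mathbb ET^2)$. ∎

## Appendix F. Proof of Theorem 10

Write $X=(s,z)$. For a function $\phi(z)\in[0,1]$ with mean $3/4$, let $Y$ be $\operatorname{sign}(s)$, flipped with probability $\phi(z)1_{|s|>1-\delta}$. Then $p=1/2$.

Let $\mathcal R_{\mathrm{cl}}$ be the misranking error for the labels $\operatorname{sign}(s)$. Let $U_h$ be the rank under $h$, with $U_h=1/2$ for constant $h$. By (1),
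$$\mathcal R(h)=\mathcal R_{\mathrm{cl}}(h)+\mathbb E\big[\phi(z)\operatorname{sign}(s)1_{|s|>1-\delta}\,U_h\big].\tag{14}$$

*Step 1: expansion of the error.* Let $h=s+\delta\alpha\,w\cdot z$ with $|w|=1$ and $\alpha\ge0$. Put $Z=\alpha\,w\cdot(z-z')$, and let $F$ be the distribution function of $s$. The second term of (14) is $\mathbb E[\phi(z)I]$, where
$$I=\tfrac12\int_{1-\delta}^1\big[F(s+\delta Z)-F(-s+\delta Z)\big]\,ds .$$
If $\delta|Z|\le1$, the integrand at $s=1-\delta y$ equals $s-\frac\delta2(|Z|-y)_+$. In that case
$$I=\frac\delta2-\frac{\delta^2}4-\frac{\delta^2}4\Lambda(Z),\qquad\Lambda(Z)=\int_0^1(|Z|-y)_+\,dy .$$
Note that $\Lambda(Z)$ equals $Z^2/2$ for $|Z|\le1$ and $|Z|-1/2$ otherwise. Also,
$$\mathcal R_{\mathrm{cl}}(h)=\mathbb P(s'<0<s,\ s-s'<-\delta Z)=\delta^2\alpha^2/8+o(\delta^2).$$
Put $c_\delta=\frac34(\frac\delta2-\frac{\delta^2}4)$ and $\lambda_\alpha(g)=\mathbb E\Lambda(\alpha(g-G'))$, where $G$ and $G'$ are independent standard Gaussians. Then
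$$\mathcal R(h)=c_\delta+\frac{\delta^2}8\Big(\alpha^2-2\,\mathbb E[\phi(z)\lambda_\alpha(w\cdot z)]\Big)+o(\delta^2).\tag{15}$$
The error terms come from the event $\delta|Z|>1$. They are uniform in $d$, $w$, $\phi$ and bounded $\alpha$.

Only bounded $\alpha$ matter, as we now check. The scorer $s$ has error $c_\delta$. If $\delta\alpha\ge1$, or if the coefficient of $s$ is not positive, then $\mathcal R\ge c-\delta>c_\delta$. If $\delta\alpha\le1$, then $\mathcal R_{\mathrm{cl}}\ge c\delta^2\alpha^2$, and the Lipschitz continuity of $F$ gives $\mathcal R\ge c_\delta+\delta^2(c\alpha^2-C\alpha)$. In particular, $\mathrm{opt}=c_\delta+O(\delta^2)$, which lies in $[\delta/4,\delta/2]$ for small $\delta$.

*Step 2: planting a direction.* Let $\mathcal D_0$ be the distribution with $\phi\equiv3/4$. For it, the bracket in (15) is $Q(\alpha)=\alpha^2-\frac32\mathbb E\lambda_\alpha(G)$. We have $Q(\alpha)=-\alpha^2/2+o(\alpha^2)$ near zero, and $Q\to\infty$ at infinity. So $Q$ has a minimizer $\alpha_*>0$, and
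$$\mathrm{opt}_0=c_\delta+\delta^2Q(\alpha_*)/8+o(\delta^2).$$

The function $\lambda_{\alpha_*}$ is even and grows linearly, so it is not a polynomial. Fix an integer $j\ge8A+4$. By the Hahn–Banach theorem in $L^1(N(0,1))$, there is a function $\zeta$ with $|\zeta|\le1/4$ that is orthogonal to all polynomials of degree less than $j$ and satisfies
$$2\gamma:=\mathbb E[\zeta(G)\lambda_{\alpha_*}(G)]>0.$$
For a unit vector $v$, let $\mathcal D_v$ be the distribution with $\phi(z)=3/4+\zeta(v\cdot z)$. Taking $w=v$ and $\alpha=\alpha_*$ in (15) gives, for small enough $\delta_0$,
$$\mathrm{opt}_v\le\mathrm{opt}_0-\gamma\delta^2/2+o(\delta^2)\le\mathrm{opt}_0-\gamma\delta^2/3.\tag{16}$$

*Step 3: the direction is hidden.* Choosing vectors at random gives a set $\mathcal V$ of $\exp(\Omega(\sqrt d))$ unit vectors whose pairwise inner products are at most $d^{-1/4}$ in absolute value. Write $\zeta_v=\zeta(v\cdot z)$. By the Hermite expansion, distinct $v,\bar v\in\mathcal V$ satisfy
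$$|\mathbb E[\zeta_v\zeta_{\bar v}]|\le|v\cdot\bar v|^j\le d^{-2A-1}.$$
Let $|\bar q(z)|\le1$, and suppose that $n$ members of $\mathcal V$ have $|\mathbb E[\zeta_v\bar q]|>d^{-A}$. Cauchy–Schwarz applied to the signed sum of these $\zeta_v$ gives $n^2d^{-2A}\le n+n^2d^{-2A-1}$. Hence $n\le2d^{2A}$.

For any query $q$, the difference $\mathbb E_{\mathcal D_v}q-\mathbb E_{\mathcal D_0}q$ has the form $\mathbb E[\zeta_v\bar q]$, with $\bar q$ independent of $v$ and $|\bar q|\le2\delta\le1$. By (14), so does $\mathcal R_v(h)-\mathcal R_0(h)$ for any fixed $h$.

Fix the random seed of an algorithm making $n_q$ queries, and answer every query according to $\mathcal D_0$. Let $h$ be its output. For all but $2d^{2A}(n_q+1)$ members $v$ of $\mathcal V$, these answers are valid for $\mathcal D_v$ and $\mathcal R_v(h)\ge\mathrm{opt}_0-d^{-A}$. For such $v$ and large $d$, (16) gives
$$\mathcal R_v(h)-\mathrm{opt}_v>\gamma\delta^2/4\ge\gamma\,\mathrm{opt}_v^2 .$$
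Now use the oracle that gives the $\mathcal D_0$ answer whenever it is valid, and average over $v$ and the seed. Success with probability $2/3$ requires $2d^{2A}(n_q+1)\ge\frac23|\mathcal V|$. ∎

## Appendix G. Generalization bounds

Let $\widehat{\mathcal E}$ be the empirical loss on $m\ge2$ independent examples.

**Theorem 11.** Under the assumptions of Theorem 5, with probability at least $0.9$, every $h\in\mathcal H$ satisfies
$$\mathcal R(h)\le\mathrm{opt}+C\Big(\tau(\mathrm{opt})^2+\|\nabla\widehat{\mathcal E}(h)\|^2+\frac{d\log m}m\Big).$$

The gradient term vanishes at the ordinary logistic maximum likelihood estimate. When that estimate does not exist, gradient descent makes the term arbitrarily small.

**Proof.** Let $\epsilon=d\log m/m$, which we may assume is at most one. Let $P_m$ be the empirical measure and $P$ the true one. By (3), it suffices to bound $\sup_h\|\nabla\widehat{\mathcal E}(h)-\nabla\mathcal E(h)\|$ by $C\sqrt\epsilon$.

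The vector $(P_m-P)(B\tilde X)$ has expected norm at most $C\sqrt{d/m}$. The function $\sigma(h)=\mathbb E_\xi1_{h\ge\xi}$ is an average of halfspace indicators, and $a=a_+-(-a)_+$. It therefore remains to bound $|(P_m-P)(1_Sa_+)|$ over halfspaces $S$ and affine $a$ with $\|a\|\le1$. With $L=\epsilon^{-1/2}$, write
$$a_+=\int_0^L1_{a>y}\,dy+(a-L)_+ .$$

Intersections of two halfspaces have VC dimension $O(d)$. By the relative deviation bounds (see Cortes et al., 2019), with probability at least $0.99$ all such sets $A$ satisfy $|P_m(A)-P(A)|\le C(\sqrt{\epsilon P(A)}+\epsilon)$. Since $k>2$, we have $\int_0^\infty\sqrt{P(a>y)}\,dy\le C$. So the first part contributes at most $C(\sqrt\epsilon+\epsilon L)\le C\sqrt\epsilon$.

The second part contributes at most
$$2P(a-L)_++\sup_{\|a\|\le1}(P_m-P)(a-L)_+ .$$
The first summand is at most $C/L$. The second is non-negative, and by symmetrization and contraction its expectation is at most $C\sqrt{d/m}$. Markov's inequality completes the proof. ∎
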